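\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\clX}{\mathcal{X}}
\newcommand{\clY}{\mathcal{Y}}
\newcommand{\bX}{\mathsf{X}}
\newcommand{\bY}{\mathsf{Y}}
\newcommand{\bZ}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Much Side Information Does the Encoder Need\\
for Second-Order Optimal Lossless Compression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavalakis and Kontoyiannis found the pointwise second-order limits of lossless compression when both terminals observe the side information. We determine how far the encoder's access to it can be reduced. The decoder observes all of the side information, while the encoder receives a single message of rate $R$ about it. For stationary finite-alphabet pairs that are memoryless, or Markov with positive transition probabilities, the loss is governed by one function $V(R)$. Among codes that are eventually correct with probability one, the smallest possible upper envelope of the excess over the optimal description length is $2\sqrt{2V(R)n\ln\ln n}$ bits. Exact second-order terms are also obtained for fixed and for subexponentially vanishing error probabilities. The formula for $V(R)$ is single-letter for memoryless pairs and multi-letter for Markov pairs. For Markov pairs with positive transitions, the central limit theorem of the fully informed compressor can be matched, with vanishing error, only at rates that allow the encoder to recover the entire conditional distribution of the source. For almost every such chain with at least two source letters, this is the rate needed to recover the side information itself. The converses follow from a convolution theorem for estimates of the conditional information density.
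\end{abstract}

\section{Introduction}

Let $(\Xp,\Yp)=\{(X_n,Y_n)\}$ be a source-side information pair, and suppose that $X_1^n$ is to be described to a decoder who knows $Y_1^n$. When the encoder also knows $Y_1^n$, Gavalakis and Kontoyiannis~\cite{GK} showed that the optimal description length $\ell_n^*$ follows the conditional information density,
\[
S_n=-\log P(X_1^n|Y_1^n),
\]
with probability one. Under a mixing assumption, which they call~(M), they deduced a central limit theorem (CLT) and a law of the iterated logarithm (LIL) for $\ell_n^*$. The variance in both is the conditional varentropy rate $\sigma^2(\Xp|\Yp)$.

A natural way to strengthen these results would be to ask less of the encoder. To first order this costs nothing. By the Slepian-Wolf theorem \cite{SW,Cover}, the conditional entropy rate $H(\Xp|\Yp)$ is achievable, with vanishing error probability, by an encoder that knows nothing about $Y_1^n$. Even to second order, random binning shows that the encoder only lacks one number, namely $S_n$, to an accuracy of $o(\sqrt n)$. One might therefore hope that a short summary of $Y_1^n$ is enough.

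We show that typically nothing shorter than a full description is enough, and we find the exact price of every shorter one. In our model a \emph{helper} observes $Y_1^n$ and sends about $nR$ bits to the encoder, who then produces a description of length $\ell_n$. We treat two basic subclasses of~(M): memoryless pairs, and Markov pairs with positive transition probabilities.

In Section~\ref{s:main} we define the \emph{residual varentropy rate} $V(R)$. Theorem~\ref{t:lil} states that, if the decoder is eventually correct with probability one, then
\[
\limsup_{n\to\infty}\frac{\ell_n-\ell_n^*}{\sqrt{2n\ln\ln n}}\geq 2\sqrt{V(R)},\qquad\text{a.s.},
\]
and that equality can be achieved. Theorems~\ref{t:fixed} and~\ref{t:vanish} give the corresponding results under a constraint on the error probability. In particular, an error probability $\epsilon_n$ that vanishes subexponentially costs $(\sqrt{V(R)}+o(1))\sqrt{2n\ln(1/\epsilon_n)}$ bits.

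Section~\ref{s:rate} is concerned with the evaluation of $V(R)$. Theorem~\ref{t:single} gives a single-letter formula for memoryless pairs. Theorem~\ref{t:critical} identifies, for every Markov pair with positive transitions, the rate $R^*$ at which $V$ reaches zero. For $R\geq R^*$ the encoder can run the optimal compressor itself. For $R<R^*$, all codes with vanishing error probability have $(\ell_n-\ell_n^*)/\sqrt n\to\infty$ in probability, so the CLT of~\cite{GK} is out of reach. Generically, $R^*=H(\Yp|\Xp)$.

The closest earlier result on coding is that of He \emph{et al.}~\cite{He}, who found the $\sqrt{n\log(1/\epsilon_n)}$ term in the mean length of variable-rate Slepian-Wolf codes, for memoryless pairs and with no helper. Fixed-length dispersions are treated in~\cite{TK}, and the first-order value of encoder side information for general sources in~\cite{KW1}.

Our converses concern the approximate computation of a sum whose terms depend on the data at both terminals. For \emph{exact} computation, Ahlswede and Csisz\'ar~\cite{AC} showed that a function such as the Hamming distance can be as costly as the data. Kuzuoka and Watanabe~\cite{KW2} determined the optimal rates for a wider class of functions, also for sources with memory. Those arguments detect a change in a single symbol, which an error of $o(\sqrt n)$ would hide. The Gap-Hamming lower bounds \cite{Woodruff,CR} tolerate such an error, but give $\Omega(n)$ bits without identifying the rate. Quantisation schemes like the one in our direct part are familiar in multiterminal estimation \cite{ZB,AB,HA}, and communication lower bounds for estimating a correlation are proved in~\cite{HLPS}. To our knowledge, neither the second-order cost of a rate-limited helper nor the necessity of the rate $R^*$ has appeared in the literature, even for binary memoryless pairs.

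The main tool is Theorem~\ref{t:conv}: the error in any estimate of $S_n$ available to the encoder is, asymptotically, a convolution with a Gaussian. The statement is reminiscent of H\'ajek's theorem~\cite{Hajek}, although there is no parameter here and the estimates are arbitrary. The proof borrows three ideas: auxiliary variables of Wyner-Ziv type~\cite{WZ}, the change-of-measure approach to strong converses~\cite{TW}, and the use of cycle decompositions to bound non-symmetric bilinear forms~\cite{Varadhan}. It is given in Appendix~\ref{a:conv}, and the matching helper is constructed in Appendix~\ref{a:helper}.

\section{Pointwise Asymptotics with a Helper}
\label{s:main}

\subsection{Preliminaries}

The alphabets $\clX,\clY$ are finite, and $Z_i=(X_i,Y_i)$. We write $\log$ and $\ln$ for the binary and natural logarithms, and $Q$ for the standard normal tail function. The letter $C$ denotes constants that do not depend on $n$.

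\medskip\noindent
\textbf{Assumption (A).} The process $\{Z_i\}$ is stationary, and either:
\begin{itemize}
\item[$(a)$] it is a Markov chain on $\clX\times\clY$ whose transition probabilities are all positive; or
\item[$(b)$] it is memoryless, with an arbitrary support.
\end{itemize}

In either case $\kappa\leq P(z'|z)/P(z')\leq1/\kappa$ on the support of $Z_1$, for some $\kappa>0$. Hence the probability of a string of pairs, and by summation that of a string of $Y$-symbols, factorises across any cut to within a factor $1/\kappa$. Writing $S(z_1^n)=-\log P(x_1^n|y_1^n)$, so that $S_n=S(Z_1^n)$, we have
\begin{equation}\label{eq:add}
0\leq S_n\leq Cn,\qquad |S_n-S_k-S(Z_{k+1}^n)|\leq C,\qquad 1\le k<n.
\end{equation}

\begin{definition}[Codes with a helper]
A \emph{helper} of blocklength $n$ is a function $M_n$ of $Y_1^n$, with values in a finite set $\mathcal M_n$. A \emph{code} consists of a helper, an encoder $f_n:\clX^n\times\mathcal M_n\to\{0,1\}^*$, and a decoder $g_n:\{0,1\}^*\times\clY^n\to\clX^n$. A sequence of helpers, or of codes, \emph{has rate $R$} if $\limsup_n\frac1n\log|\mathcal M_n|\leq R$. An \emph{estimate} is any real function of $(X_1^n,M_n)$.
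\end{definition}

Codes of different blocklengths need not be related. We write $\ell_n$ for the length of $f_n(X_1^n,M_n)$, and $E_n$ for the event that the decoder's output differs from $X_1^n$.

The benchmark is the optimal compressor $f_n^*$ of~\cite{GK}. Given $y_1^n$, it lists the source strings by decreasing conditional probability, with ties broken lexicographically, and maps the $k$th of them to the $k$th shortest binary string. Its description length is $\ell_n^*$, and the \emph{excess length} of a code is
\[
\Delta_n=\ell_n-\ell_n^*.
\]

\begin{definition}[Residual varentropy rate]
For $R\geq0$ and $m\geq1$, let
\begin{equation}\label{eq:Vm}
V_m(R)=\frac1m\inf\E\big[\big(S_m-a(X_1^m,U)-b(Y_1^m,U)\big)^2\big].
\end{equation}
The infimum is over real functions $a,b$ and finite-valued $U$ such that $U-Y_1^m-X_1^m$ is a Markov chain and $I(U;Y_1^m|X_1^m)\leq mR$. The \emph{residual varentropy rate} is
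\[
V(R)=\lim_{\eta\downarrow0}\,\liminf_{m\to\infty}V_m(R+\eta).
\]
\end{definition}

Each $V_m$ is nonincreasing, so the outer limit exists and is a supremum. Constant $U,a,b$ show that $V(R)\leq\sigma^2(\Xp|\Yp)=\lim_m\Var(S_m)/m$, which is finite~\cite{GK}.

\subsection{Codes and estimates}

The following form of the standard counting and binning bounds (cf.~\cite{Han}) says that designing a code amounts to finding an upper estimate of $S_n$.

\begin{lemma}\label{l:code}
Suppose {\em(A)} holds. Fix a helper $M_n$ and a number $\gamma\geq0$.
\begin{enumerate}
\item[$(a)$] Every code satisfies $\PP(E_n^c,\ \ell_n\leq S_n-\gamma)\leq Cn2^{-\gamma}$.
\item[$(b)$] For every estimate $\phi_n$ there is a code with $\ell_n=\lceil\phi_n^++\gamma\rceil$ and $\PP(E_n,\ S_n\leq\phi_n)\leq2^{-\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y_1^n$, correctly decoded strings have distinct codewords. In the event of~$(a)$, at most $2^l$ strings have codewords of length $l$, and each has conditional probability at most $2^{-l-\gamma}$. By~\eqref{eq:add}, only lengths $l\leq Cn$ occur.

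For~$(b)$, assign to each value of $(X_1^n,M_n)$ an independent uniform binary string of the required length. On receiving a string of length $l$, the decoder, who knows $M_n$, looks for an $x_1^n$ with that codeword and with $P(x_1^n|Y_1^n)\geq2^{\gamma-l}$. At most $2^{l-\gamma}$ strings satisfy this inequality, and $X_1^n$ is one of them if $S_n\leq\phi_n$. Each of the others has the received codeword with probability at most $2^{-l}$. So the bound holds on average, and hence for some assignment.
\end{proof}

The $k$th most likely string has probability at most $1/k$, so $\ell_n^*\leq S_n$ always. Part~$(a)$ with $M_n=Y_1^n$ and the Borel-Cantelli lemma give, as in \cite[Theorem~2.3]{GK},
\begin{equation}\label{eq:opt}
S_n-3\log n\leq\ell_n^*\leq S_n,\qquad\text{eventually a.s.}
\end{equation}
Note also that, since $S_n\geq0$, the code in~$(b)$ has
\begin{equation}\label{eq:len}
\ell_n-S_n\leq(\phi_n-S_n)^++\gamma+1.
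\end{equation}

\subsection{Second-order asymptotics}

The three theorems of this section combine Lemma~\ref{l:code} with two results on the estimation of $S_n$, which are stated in Section~\ref{s:est}.

Each direct part is first proved at rate $R+\eta$, with a slack in the constant that vanishes as $\eta\downarrow0$. Both are then removed by \emph{splicing}: the codes for $\eta=1/k$ are used when $N_k\leq n<N_{k+1}$. Here $N_k$ is so large that the asymptotic bounds for these codes hold to within $1/k$ for all $n\geq N_k$. For an almost sure statement, we require that it hold for all $n\geq N_k$ simultaneously with probability at least $1-2^{-k}$, and apply the Borel-Cantelli lemma.

\begin{theorem}[LIL for the excess length]\label{t:lil}
Suppose {\em(A)} holds, and let $R\geq0$.
\begin{enumerate}
\item[$(a)$] If a sequence of codes of rate $R$ almost surely makes only finitely many errors, then
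\[
\limsup_{n\to\infty}\frac{\Delta_n}{\sqrt{2n\ln\ln n}}\geq2\sqrt{V(R)},\qquad\text{a.s.}
\]
\item[$(b)$] There is such a sequence for which equality holds almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:code}$(a)$, $\ell_n\geq S_n-3\log n$ eventually a.s. This proves~$(a)$ if $V(R)=0$. Otherwise, take $0<u<v<V(R)$, and put $r_n=\sqrt{2un\ln\ln n}$ and $\phi_n=\ell_n-r_n$. Let $n_k=k^k$, and consider the events
\[
A_k=\{|S_{n_k}-\phi_{n_k}|>r_{n_k}+\sqrt{n_k}\}.
\]
For each $k$, fix the value of $Z_1^{n_{k-1}}$ that minimises the conditional probability of $A_k$. Then $M_{n_k}$ becomes a helper, and $\phi_{n_k}-S_{n_{k-1}}$ an estimate, for the remaining $n_k'=n_k-n_{k-1}$ pairs. These helpers have rate $R$, since $n_k'\sim n_k$. The conditional law of the remaining pairs is at least $\kappa$ times their stationary law. Also, $\PP(|\Lambda+\sqrt vG|>x)\geq2Q(x/\sqrt v)$ for $x>0$ whenever $G\sim N(0,1)$ is independent of $\Lambda$. So~\eqref{eq:add} and Theorem~\ref{t:conv}$(a)$ give
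\[
\PP(A_k|Z_1^{n_{k-1}})\geq2\kappa\,Q\Big(\frac{r_{n_k}+\sqrt{n_k}+C}{\sqrt{vn_k'}}\Big)-O(n_k^{-1/8})=k^{-u/v+o(1)}.
\]
This is not summable. By L\'evy's conditional Borel-Cantelli lemma, infinitely many $A_k$ occur a.s. But $S_n-\phi_n\leq r_n+3\log n$ eventually, so we must have $S_n-\phi_n<-r_n$ infinitely often. At those times $\Delta_n\geq\ell_n-S_n>2r_n$. Letting $u\uparrow V(R)$ proves~$(a)$.

For~$(b)$, take $\widehat S_n$ from Theorem~\ref{t:ach}, and let $w'=V(R)+2\eta$ and $\phi_n=\widehat S_n+1+\sqrt{2w'n\ln\ln n}$. Eventually a.s.,
\[
0\leq\phi_n-S_n\leq2+2\sqrt{2w'n\ln\ln n}.
\]
Apply Lemma~\ref{l:code}$(b)$ with $\gamma=2\log n$, use~\eqref{eq:opt} and~\eqref{eq:len}, and splice.
\end{proof}

\begin{theorem}[Fixed error probability]\label{t:fixed}
Suppose {\em(A)} holds. Let $R\geq0$, and let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. The infimum of those $r$ for which some sequence of codes of rate $R$ satisfies
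\[
\limsup_{n\to\infty}\PP(E_n)\leq\epsilon\qquad\text{and}\qquad\limsup_{n\to\infty}\PP(\Delta_n>r\sqrt n)\leq\delta
\]
is equal to $\sqrt{V(R)}\,[Q^{-1}(\epsilon)+Q^{-1}(\delta)]$.
\end{theorem}

\begin{proof}
Given such codes, let $F_n=(S_n-\ell_n-3\log n)/\sqrt n$ and $r'>r$. Lemma~\ref{l:code}$(a)$ and the bound $\ell_n^*\leq S_n$ give
\[
\PP(F_n>0)\leq\epsilon+o(1),\qquad\PP(F_n>-r')\geq1-\delta-o(1).
\]
In particular $r'>0$, which settles the converse if $V(R)=0$. Otherwise take $0<v<V(R)$. By Theorem~\ref{t:conv}$(a)$, the same bounds hold with $\Lambda_n+\sqrt vG$ in place of $F_n$. The Neyman-Pearson lemma, applied to the laws of $(\Lambda_n,G)$ and $(\Lambda_n,G+r'/\sqrt v)$, then yields
\[
1-\delta\leq Q\big(Q^{-1}(\epsilon)-r'/\sqrt v\big).
\]
That is, $r'\geq\sqrt v[Q^{-1}(\epsilon)+Q^{-1}(\delta)]$.

For the direct part, take $\widehat S_n$ and $w$ from Theorem~\ref{t:ach}, and let $\phi_n=\widehat S_n+(\sqrt wQ^{-1}(\epsilon)+\eta)\sqrt n$. Then $(\phi_n-S_n)/\sqrt n$ converges in distribution to $N(\sqrt wQ^{-1}(\epsilon)+\eta,w)$. Asymptotically, it is negative with probability at most $\epsilon$, and it exceeds $\sqrt w[Q^{-1}(\epsilon)+Q^{-1}(\delta)]+2\eta$ with probability at most $\delta$. Conclude as in Theorem~\ref{t:lil}$(b)$.
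\end{proof}

We call a positive sequence $\{\epsilon_n\}$ \emph{moderate} if $\epsilon_n\to0$ and $\ln(1/\epsilon_n)=o(n)$, and we then write
\[
s_n=\sqrt{2n\ln(1/\epsilon_n)}.
\]

\begin{theorem}[Vanishing error probability]\label{t:vanish}
Suppose {\em(A)} holds. Let $R\geq0$, and let $\{\epsilon_n\}$ be moderate.
\begin{enumerate}
\item[$(a)$] If a sequence of codes of rate $R$ has $\PP(E_n)\leq\epsilon_n$ for all large $n$, then, for every $\eta>0$,
\[
\PP\big(\Delta_n\geq(\sqrt{V(R)}-\eta)s_n\big)\to1.
\]
If also $\epsilon_n=O(n^{-1/2})$, then $\E\ell_n\geq H(X_1^n|Y_1^n)+(\sqrt{V(R)}-o(1))s_n$.
\item[$(b)$] There is such a sequence with $\Delta_n/s_n\to\sqrt{V(R)}$ in probability, and with
\[
\E\ell_n\leq H(X_1^n|Y_1^n)+(\sqrt{V(R)}+o(1))s_n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma_n=\log(n^2/\epsilon_n)$, which is $o(s_n)$. For~$(a)$, put $\phi_n=\ell_n+\gamma_n$. By Lemma~\ref{l:code}$(a)$, $\PP(S_n>\phi_n)=O(\epsilon_n)$. This gives the first claim if $V(R)=0$, and otherwise Theorem~\ref{t:conv}$(b)$ does. It also follows that $\E(\phi_n-S_n)^+\geq(\sqrt{V(R)}-o(1))s_n$. On the other hand, $\E(S_n-\phi_n)^+=O(n\epsilon_n)$, which is $o(s_n)$ when $\epsilon_n=O(n^{-1/2})$. This gives the second claim.

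For~$(b)$, use Theorem~\ref{t:ach} with $\phi_n=\widehat S_n+1+\sqrt{w'}s_n$, where $w'=V(R)+2\eta$. Then
\[
\PP(S_n>\phi_n)=o(\epsilon_n),\qquad\E|\phi_n-S_n-\sqrt{w'}s_n|=O(\sqrt n)=o(s_n).
\]
Lemma~\ref{l:code}$(b)$ with $\gamma=\gamma_n$, together with~\eqref{eq:opt}, \eqref{eq:len} and splicing, gives the upper bounds. The matching lower bound in probability is part~$(a)$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The same results hold for prefix-free encoders. The codewords constructed above have length $O(n)$, so their length can be announced in a header of $O(\log n)$ bits.
\item The helper speaks once, before the encoder. The converses do not apply to interactive schemes such as those of~\cite{YH}, in which the decoder tells the encoder when to stop.
\item Assumption~(M) also allows other Markov chains and polynomially mixing pairs. We make no claim about these.
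\end{enumerate}

\subsection{Estimation of the conditional information density}
\label{s:est}

The next two theorems are proved in Appendices~\ref{a:conv} and~\ref{a:helper}, respectively.

\begin{theorem}[Convolution theorem]\label{t:conv}
Suppose {\em(A)} holds and $0<v<V(R)$. Let $\{M_n\}$ be helpers of rate $R$, and let $\{\phi_n\}$ be arbitrary estimates.
\begin{enumerate}
\item[$(a)$] There are random variables $\Lambda_n$, independent of $G\sim N(0,1)$, such that
\[
\sup_x\Big|\PP\Big(\frac{S_n-\phi_n}{\sqrt n}\leq x\Big)-\PP(\Lambda_n+\sqrt vG\leq x)\Big|=O(n^{-1/8}).
\]
\item[$(b)$] If $\{\epsilon_n\}$ is moderate and $\PP(S_n>\phi_n)=O(\epsilon_n)$, then $\PP(\phi_n-S_n\leq\sqrt v\,s_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Achievable estimates]\label{t:ach}
Suppose {\em(A)} holds, $R\geq0$ and $\eta>0$. There are helpers of rate $R+\eta$, estimates with $|\widehat S_n|\leq Cn$, a number $0\leq w\leq V(R)+\eta$, and random variables $D_n$, such that:
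\begin{enumerate}
\item[$(i)$] $\PP(|S_n-\widehat S_n-D_n|>1)$ decays exponentially in $n$;
\item[$(ii)$] $\E D_n^2=O(n)$, and $D_n/\sqrt n\to N(0,w)$ in distribution;
\item[$(iii)$] $\limsup_n|D_n|/\sqrt{2n\ln\ln n}\leq\sqrt w$, a.s.;
\item[$(iv)$] $\PP(D_n>\sqrt{w'}s_n)=o(\epsilon_n)$, for every $w'>w$ and every moderate $\{\epsilon_n\}$.
\end{enumerate}
\end{theorem}

\section{The Residual Varentropy and the Critical Rate}
\label{s:rate}

For memoryless pairs, a single letter suffices in~\eqref{eq:Vm}.

\begin{theorem}[Memoryless pairs]\label{t:single}
Under {\em(A)}$(b)$, for every $R\geq0$,
\[
V(R)=V_1(R)=\min\E\big[\big(-\log P(X_1|Y_1)-a(X_1,U)-b(Y_1,U)\big)^2\big],
\]
where the minimum is over $a,b$ and $U-Y_1-X_1$ with $I(U;Y_1|X_1)\leq R$.
\end{theorem}

\begin{proof}
Independent copies of a single-letter choice, with the residual centred, show that $V_m\leq V_1$. Conversely, let $(U,a,b)$ be admissible in~\eqref{eq:Vm}, and put
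\[
F=S_m-a(X_1^m,U)-b(Y_1^m,U),\qquad U_i=(U,X_1^{i-1},Y_{i+1}^m).
\]
Given $(U,Y_1^m)$, the $X_i$ are independent with laws $P(\cdot|Y_i)$. So $U_i-Y_i-X_i$ is a Markov chain, and $\E[a|U,Y_1^m,X_1^i]$ is a function of $(U,X_1^i,Y_{i+1}^m)$. Therefore the martingale differences of $F$, along the filtration generated by $(U,Y_1^m,X_1^i)$, have the form
\begin{equation}\label{eq:mart}
d_i=S(Z_i)-a_i(X_i,U_i)-b_i(Y_i,U_i),\qquad\text{with}\quad\sum_i\E d_i^2\leq\E F^2.
\end{equation}
The chain rule gives $\sum_iH(Y_i|X_i,U_i)\geq H(Y_1^m|X_1^m,U)$, so $\sum_iI(U_i;Y_i|X_i)\leq mR$. The auxiliary variable $(J,U_J)$, with $J$ an independent uniform index, now shows that $V_1\leq V_m$.

It remains to see that the infimum defining $V_1$ is attained and that $V_1$ is right-continuous. Describe $U$ by the distribution of the random PMF $\pi=\PP(Z_1=\cdot\,|U)$. The constraints are weakly closed, and the objective is weakly continuous by Lemma~\ref{l:cycle}$(a)$. Both facts follow by compactness, since Carath\'eodory's theorem allows any limit to be replaced by a finitely supported one.
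\end{proof}

\noindent\textbf{Example.}
Let $Y_1$ be a fair bit, and let $X_1$ be its output through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Here $\sigma^2=p(1-p)\log^2\frac{1-p}p$. Write $h_2$ for the binary entropy function, and $p*q=p(1-q)+q(1-p)$. Then
\begin{equation}\label{eq:bsc}
V(R)=4q(1-q)\sigma^2,\qquad\text{where}\quad R=h_2(p*q)-h_2(q),\quad0\leq q\leq\tfrac12.
\end{equation}
To see this, condition on a value of $U$ under which $Y_1=1$ with probability $q\in(0,1)$, and let $\pi$ be the conditional law of $Z_1$. The orthogonal complement of the functions $a(x)+b(y)$ in $L^2(\pi)$ is spanned by $(-1)^{x+y}/\pi(x,y)$. Projecting onto it gives the mean-square residual $4q(1-q)\sigma^2=(1-t)\sigma^2$, where $t=(1-2q)^2$. This is also correct for $q\in\{0,1\}$. The rate is the mean of
\[
h_2(p*q)-h_2(q)=\frac1{\ln2}\sum_{k\geq1}\frac{1-(1-2p)^{2k}}{2k(2k-1)}\,t^k,
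\]
which is convex and increasing in $t$. By Jensen's inequality a constant $t$ is optimal, and it is realised by a binary symmetric channel from $Y_1$ to $U$.

\medskip

In~\eqref{eq:bsc} the loss persists all the way to $R=h_2(p)=H(Y_1|X_1)$. To describe the general situation under (A)$(a)$, let $\bar Y_i$ be the conditional law of $X_i$ given its two neighbours and the side information, viewed as a kernel:
\[
\bar Y_i(x|x',x'')\ \propto\ P(x,Y_i|x',Y_{i-1})\,P(x'',Y_{i+1}|x,Y_i).
\]
This is a function of $Y_{i-1}^{i+1}$. So $\bar{\Yp}=\{\bar Y_i\}$ is a finite-valued process, jointly stationary and ergodic with $\Xp$.

\begin{theorem}[The critical rate]\label{t:critical}
Suppose {\em(A)}$(a)$ holds, and let $R^*=H(\bar{\Yp}|\Xp)$.
\begin{enumerate}
\item[$(a)$] If $0\le R<R^*$, then $V(R)>0$, and every sequence of codes of rate $R$ with $\PP(E_n)\to0$ has $\Delta_n/\sqrt n\to\infty$ in probability.
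\item[$(b)$] If $R\geq R^*$, then $V(R)=0$, and there are codes of rate $R$ that, eventually a.s., decode correctly and have $\Delta_n=0$.
\item[$(c)$] If $|\clX|\geq2$, then $R^*=H(\Yp|\Xp)$ for Lebesgue-almost every transition matrix.
\end{enumerate}
\end{theorem}

For positive memoryless pairs, $\bar Y_i$ is the minimal sufficient statistic $P(\cdot|Y_i)$, and $R^*$ is the ``necessary conditional entropy'' that arises in coordination problems~\cite{CPC}.

\begin{proof}
$(a)$ Fix $k\geq5$. Let $(U,a,b)$ be admissible for $V_m(R')$, with residual $F$. Cut $Z_1^m$ into $N=\lfloor m/k\rfloor$ blocks $\bZ_j=(\bX_j,\bY_j)$ of length $k$, and a remainder. Let $\Xi$ consist of the first and last pairs of every block, together with the remainder.

Given $(U,\Xi,Y_1^m)$, the $\bX_j$ are independent, and the law of $\bX_j$ depends only on $(\bY_j,\Xi)$. Also, $S_m-\sum_jS(\bZ_j)$ is a function of $(\Xi,Y_1^m)$. So, with $U_j=(U,\Xi,\bX_1^{j-1},\bY_{j+1}^N)$, we obtain as in~\eqref{eq:mart},
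\[
d_j=S(\bZ_j)-a_j(\bX_j,U_j)-b_j(\bY_j,U_j),\qquad\sum_j\E d_j^2\leq\E F^2.
\]

Regard $S(\bZ_j)$ as a function of the $k-2$ inner symbols of $\bX_j$, and let $\Psi_j$ be its class modulo additive constants. It takes finitely many values in a fixed Euclidean space, and it determines $\bar Y_i$ at positions $3,\ldots,k-2$ of the block. Given $(U_j,\bY_j)$, every choice of the inner symbols has probability at least some $c_k>0$. Hence $\E[d_j^2|U_j,\bY_j]$ is at least $c_k$ times the squared distance from $\Psi_j$ to the class of $a_j(\cdot,U_j)$. The possible value of $\Psi_j$ nearest to that class is therefore a guess, based on $U_j$, that errs with probability at most $C_k\E d_j^2$. By Fano's inequality,
\[
H(\bY_j|\bX_j,U_j)\leq H(Y_1^k|X_1^k,\bar Y_3^{k-2})+1+C_k'\E d_j^2.
\]
The first term on the right is $k[H(\Yp|\Xp)-R^*]+o(k)$. Moreover, by the chain rule,
\[
H(Y_1^m|X_1^m)-mR'\leq H(Y_1^m|X_1^m,U)\leq\sum_jH(\bY_j|\bX_j,U_j)+(2N+k)\log|\clY|.
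\]
Dividing by $m$ and optimising gives
\[
R'\geq R^*-\delta_k-C_k'\liminf_mV_m(R'),
\]
where $\delta_k\to0$ as $k\to\infty$. If $V(R)=0$, the last term vanishes for every $R'>R$, and so $R\geq R^*$. This proves the first claim. The second follows from Theorem~\ref{t:vanish}$(a)$ with $\epsilon_n=\max\{\PP(E_n),1/n\}$.

$(b)$ A positive distribution on $\clX^n$ is determined by its single-site conditional laws. Thus $P(\cdot|Y_1^n)$, and with it $f_n^*(\cdot|Y_1^n)$, is determined by $\bar Y_2^{n-1}$ and $Y_1,Y_2,Y_{n-1},Y_n$. By the Shannon-McMillan-Breiman theorem, there is a deterministic sequence $\eta_n\downarrow0$ such that, eventually a.s.,
\[
-\log P(\bar Y_2^{n-1}|X_2^{n-1})\leq n(R^*+\eta_n).
\]
The helper sends the four end symbols and a bin index of $\bar Y_2^{n-1}$, of length $\lceil n(R^*+\eta_n)+2\log n\rceil$. By the argument of Lemma~\ref{l:code}$(b)$, the bins can be chosen so that the encoder recovers $\bar Y_2^{n-1}$ eventually a.s. It then applies $f_n^*$. That $V(R)=0$ now follows from Theorem~\ref{t:lil}$(a)$.

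$(c)$ Fix two triples in $\clY^3$ with different middle symbols. Equality of their kernels is a system of polynomial equations in the transition matrix. It fails for a positive memoryless pair whose laws $P(\cdot|y)$ are distinct, so it holds only on a null set. Outside finitely many such sets, $\bar Y_i$ determines $Y_i$.
\end{proof}

\appendix

\section{Proof of the Convolution Theorem}
\label{a:conv}

We pass from the helper's data to the encoder's data one block at a time. This produces a Markov chain, along which $S_n-\phi_n$ splits into functions of single states and a sum that is a martingale in both time directions. We show that the martingale has large quadratic variation, and then that it decouples from the rest.

Fix a blocklength $m$. In the first lemma, $x$ and $y$ stand for strings of length $m$, and $\pi$ is a PMF on the support of $Z_1^m$. Let $\zeta_\pi$ be the residual of $S(x,y)$ after orthogonal projection, in $L^2(\pi)$, onto the functions $a(x)+b(y)$. Let $\nu(\pi)=\E_\pi\zeta_\pi^2$.

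\begin{lemma}\label{l:cycle}
There is a constant $K\geq1$, depending on $m$ and the source but not on $\pi$, such that:
\begin{enumerate}
\item[$(a)$] $\nu$ is continuous, and $|\zeta_\pi|\leq K$ on the support of $\pi$.
\item[$(b)$] For all complex functions $p,\hat q$ of $y$, and $q,\hat p$ of $x$,
\[
|\E_\pi[\zeta_\pi\,p\,q]|\leq K\,\|p-\hat p\|_{L^2(\pi)}\,\|q-\hat q\|_{L^2(\pi)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
As an infimum of linear functions, $\nu$ is upper semicontinuous. Every $\pi'$ close enough to $\pi$ satisfies $\pi'\geq(1-\epsilon)\pi$, and so $\nu(\pi')\geq(1-\epsilon)\nu(\pi)$. Thus $\nu$ is continuous.

View the support of $\pi$ as the edge set of a bipartite graph on $L=|\clX|^m+|\clY|^m$ vertices. Direct the edge $(x,y)$ towards $y$ if $\zeta_\pi>0$, and towards $x$ if $\zeta_\pi<0$. The normal equations say that the flow $\pi|\zeta_\pi|$ is conserved at every vertex. It is therefore a positive combination of simple directed cycles $\gamma$:
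\[
\pi\zeta_\pi=\sum_\gamma w_\gamma\chi_\gamma,\qquad\sum_{\gamma\ni e}w_\gamma=\pi(e)|\zeta_\pi(e)|.
\]
Here $\chi_\gamma$ equals the sign of $\zeta_\pi$ on $\gamma$, and is zero elsewhere. These signs alternate, so $\chi_\gamma$ annihilates all functions of $x$ alone or of $y$ alone. Hence
\[
\sum_{e\in\gamma}|\zeta_\pi(e)|=\sum_e\chi_\gamma(e)S(e)\leq L\max S,
\]
which bounds $\zeta_\pi$.

Next, for any edge $(x_0,y_0)$ of $\gamma$,
\[
\sum_{x,y}\chi_\gamma(x,y)p(y)q(x)=\sum_{x,y}\chi_\gamma(x,y)[p(y)-p(y_0)][q(x)-q(x_0)].
\]
Walking around the cycle gives $|p(y)-p(y_0)|\leq\sum_{e\in\gamma}|(p-\hat p)(e)|$, and likewise for $q$. So the last display has modulus at most
\[
L^2\Big(\sum_{e\in\gamma}|(p-\hat p)(e)|^2\Big)^{1/2}\Big(\sum_{e\in\gamma}|(q-\hat q)(e)|^2\Big)^{1/2}.
\]
Sum with the weights $w_\gamma$ and apply the Cauchy-Schwarz inequality. This proves the lemma with $K=1+L^3\max S$.
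\end{proof}

Now let $m\geq2$. Cut $Z_1^n$ into $N=\lfloor n/m\rfloor$ blocks $\bZ_j=(\bX_j,\bY_j)$ of length $m$, and a remainder. Let $\Xi_j$ be the two end pairs of $\bZ_j$, and let $\Xi$ consist of all the $\Xi_j$ and the remainder. Define
\[
W_j=(M_n,\Xi,\bX_1^j,\bY_{j+1}^N),\qquad U_j=(M_n,\Xi,\bX_1^{j-1},\bY_{j+1}^N),
\]
so that $W_{j-1}$ is equivalent to $(U_j,\bY_j)$, and $W_j$ to $(U_j,\bX_j)$. The blocks are independent given $\Xi$, and $M_n$ is a function of $Y_1^n$. Hence, given $W_0,\ldots,W_{j-1}$, the block $\bX_j$ has law $P(\cdot|\bY_j,\Xi_j)$. In particular, $W_0,\ldots,W_N$ is a Markov chain.

Let $\pi_j$ be the conditional law of $\bZ_j$ given $U_j$, and put
\[
\zeta_j=\zeta_{\pi_j}(\bZ_j),\qquad T_n=\frac1n\sum_{j=1}^N\zeta_j^2.
\]
Then $\zeta_j$ is a function of $(W_{j-1},W_j)$, and
\begin{equation}\label{eq:two}
|\zeta_j|\leq K,\qquad\E[\zeta_j|W_{j-1}]=\E[\zeta_j|W_j]=0.
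\end{equation}
The difference $S(\bZ_j)-\zeta_j$ is a function of $W_{j-1}$ plus a function of $W_j$. By the Markov property of the source, $S_n-\sum_jS(\bZ_j)$ is a function of $(\Xi,Y_1^n)$, and so of $W_0$. Finally, $\phi_n$ is a function of $W_N$. Therefore, for some real functions $\xi_j$,
\begin{equation}\label{eq:split}
S_n-\phi_n=\Gamma_n+\sum_{j=1}^N\zeta_j,\qquad\Gamma_n=\sum_{j=0}^N\xi_j(W_j).
\end{equation}

\begin{lemma}\label{l:strong}
Let $0<v<V(R)$. If $m$ is large enough, then, for any sequence of helpers of rate $R$, the probability $\PP(T_n<v)$ decays exponentially in $n$.
\end{lemma}

\begin{proof}
Fix a large $m$, and suppose that $\log\PP(T_n<v)=o(n)$ along a subsequence. We will deduce that
\begin{equation}\label{eq:goal}
V_m(R+\eta_m)\leq(1+\eta_m)v,
\end{equation}
where $\eta_m\to0$ is a sequence that depends only on the source. Since $v<V(R)$, this is impossible for large $m$.

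\smallskip\noindent
\emph{Step 1: Change of measure.}
Let $\widetilde\PP=\PP(\cdot|T_n<v)$, and mark entropies under $\widetilde\PP$ with a tilde. Then $D(\widetilde\PP\|\PP)=o(n)$, and events that are exponentially unlikely under $\PP$ remain so under $\widetilde\PP$. Let $J$ be independent and uniform on $\{1,\ldots,N\}$, and let $\tilde\pi$ be the conditional law of $\bZ_J$ given $(J,U_J)$ under $\widetilde\PP$. Let $\mathcal C$ be the closed set of PMFs under which the end pairs of the block equal some constant $\xi$, and $x$ has conditional law $P(\cdot|y,\xi)$ given $y$. We record four properties of $\tilde\pi$.

First, $\widetilde\E\tilde\pi$ converges to the law of $Z_1^m$. This is because empirical frequencies in a finite irreducible Markov chain concentrate exponentially \cite[Section~3.1]{DZ}.

Second, by the chain rule and convexity of relative entropy,
\[
\sum_j\widetilde\E\,D\big(\widetilde\PP(\bX_j=\cdot\,|U_j,\bY_j)\,\big\|\,P(\cdot|\bY_j,\Xi_j)\big)\leq D(\widetilde\PP\|\PP)=o(n).
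\]
By Pinsker's inequality, the distance from $\tilde\pi$ to $\mathcal C$ tends to zero in mean.

Third, given $U_j$, the variable $\zeta_j$ has the form $S(\bZ_j)-a(\bX_j)-b(\bY_j)$. So
\[
\widetilde\E\nu(\tilde\pi)\leq\widetilde\E\zeta_J^2\leq mv+o(1).
\]

Fourth, the chain rule gives
\begin{align*}
\sum_j\widetilde H(\bY_j|\bX_j,U_j)&\geq\widetilde H(Y_1^n|X_1^n,M_n,\Xi)\\
&\geq\widetilde H(Z_1^n)-\widetilde H(X_1^n)-nR-2N\log|\clY|-o(n).
\end{align*}
Here $\widetilde H(Z_1^n)=-\widetilde\E\log P(Z_1^n)-D(\widetilde\PP\|\PP)=nH(\Xp,\Yp)+o(n)$, again by concentration. By subadditivity and the first property, $\widetilde H(X_1^n)\leq NH(X_1^m)+o(n)$. Also $mH(\Xp,\Yp)\geq H(Z_1^m)-\log(|\clX||\clY|)$. So, with $c_0=3\log(|\clX||\clY|)$,
\[
\widetilde\E H_{\tilde\pi}(\bY|\bX)\geq H(Y_1^m|X_1^m)-mR-c_0-o(1).
\]

Take a weak limit point of the distribution of $\tilde\pi$. It is supported on $\mathcal C$. By Carath\'eodory's theorem, we may replace it by a finitely supported distribution on $\mathcal C$ with the same means of $\pi$, $\nu(\pi)$ and $H_\pi(\bY|\bX)$. Abbreviate $X=X_1^m$ and $Y=Y_1^m$. We have obtained a finite-valued $U$ that determines $(Z_1,Z_m)$, such that $X$ has law $P(\cdot|Y,X_1,X_m)$ given $(U,Y)$, and
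\[
I(U;Y|X)\leq mR+c_0,\qquad\E\zeta^2\leq mv,\quad\text{where }\zeta=S_m-a(X,U)-b(Y,U)
\]
for suitable $a,b$.

\smallskip\noindent
\emph{Step 2: Removing the dependence on $X_1$ and $X_m$.}
Let $d=\lceil\sqrt m\rceil$, $X^\circ=X_{d+1}^{m-d}$ and $Y^\partial=(Y_1^{d+1},Y_{m-d}^m)$. Adjoin $Y^\partial$ to $U$, which increases $I(U;Y|X)$ by $O(d)$. For some function $\psi$,
\[
S_m=-\log P(Z_{d+1}^{m-d})+\psi(X,Y^\partial)+\log P(Y).
\]
The conditional law of $X$ given $(U,Y,X^\circ)$ depends only on $(U,X^\circ)$. Thus $\E[a-\psi|U,Y,X^\circ]$ is a function $a^\circ(X^\circ,U)$, and
\begin{equation}\label{eq:zp}
\zeta':=\E[\zeta|U,Y,X^\circ]=S_m-\big[\psi(X,Y^\partial)+a^\circ(X^\circ,U)\big]-b(Y,U).
\end{equation}
The right side has the form required in~\eqref{eq:Vm}, and it is identically a function of $(U,Y,X^\circ)$. By Jensen's inequality, $\E(\zeta')^2\leq mv$.

Define $\PP'$ by keeping the law of $(U,Y)$ and drawing $X$ from $P(\cdot|Y)$. Under $\PP'$, the pair $(X,Y)$ has its original law, and $U-Y-X$ is a Markov chain. We claim that the two laws of $(U,Y,X^\circ)$ have ratio within $1\pm\delta_m$, where $\delta_m\to0$ depends only on the source.

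In the memoryless case the two laws coincide. Under (A)$(a)$, the symbols $x_1$ and $x_m$ enter $P(x^\circ|y,x_1,x_m)$ only through two products of $d$ positive matrices from a fixed finite set. By Birkhoff's contraction theorem \cite[Chapter~3]{Seneta}, each product agrees entrywise with a rank-one matrix, up to a factor that tends to one exponentially in $d$. So the ratio of these conditional probabilities, for any two choices of $(x_1,x_m)$, tends to one uniformly. Since $P(x^\circ|y)$ is a mixture of them, the claim follows.

Consequently $\E'(\zeta')^2\leq(1+\delta_m)mv$. Conditional entropy is concave in the joint law, so
\[
H'(Y|X,U)\geq H'(Y|X^\circ,U)-O(d)\geq(1-\delta_m)H(Y|X^\circ,U)-O(d)\geq H(Y|X,U)-o(m).
\]
Hence $I'(U;Y|X)\leq mR+o(m)$. Together with~\eqref{eq:zp}, this proves~\eqref{eq:goal}.
\end{proof}

The next lemma provides the decoupling. Its bound does not involve the functions $\xi_j$ in~\eqref{eq:split}, over which we have no control. Say that a function $\beta e^{i\omega}$ of $(W_{j-1},W_j)$, with $\beta,\omega$ real, is a \emph{$\rho$-weight} if
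\[
|\omega|\leq\rho,\qquad\beta\geq\tfrac12,\qquad\E[\beta|W_{j-1}]\leq1,\qquad\E[\beta|W_j]\leq1.
\]

\begin{lemma}\label{l:compare}
Let $A_j,B_j$ be $\rho$-weights with $|A_j-B_j-h\zeta_j|\leq\epsilon$ for $1\leq j\leq N$, where $h\in\mathbb C$. Then, for every real $t$,
\[
\Big|\E\Big[e^{it\Gamma_n}\Big(\prod_jA_j-\prod_jB_j\Big)\Big]\Big|\leq K|h|(4+2N\rho^2)+N\epsilon.
\]
\end{lemma}

\begin{proof}
Let $u_j=e^{it\xi_j(W_j)}$. Starting from $p_0=u_0$ and $q_N=u_N$, define
\[
\hat p_j=\E[p_{j-1}B_j|W_j],\quad p_j=u_j\hat p_j,\qquad
\hat q_{j-1}=\E[A_jq_j|W_{j-1}],\quad q_{j-1}=u_{j-1}\hat q_{j-1}.
\]
All of these have modulus at most one. Telescoping the two products and using the Markov property, the expectation in the lemma equals
\[
\sum_j\E[p_{j-1}(A_j-B_j)q_j],
\]
which is within $N\epsilon$ of $h\sum_j\E[\zeta_jp_{j-1}q_j]$.

Write $B_j=\beta_je^{i\omega_j}$. Expanding the square,
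\begin{align*}
\E\big[\beta_j|p_{j-1}e^{i\omega_j}-\hat p_j|^2\big]
&=\E[\beta_j|p_{j-1}|^2]-2\E|\hat p_j|^2+\E[\beta_j|\hat p_j|^2]\\
&\leq\E|p_{j-1}|^2-\E|p_j|^2.
\end{align*}
These bounds sum to at most one. As $\beta_j\geq1/2$ and $|\omega_j|\leq\rho$, it follows that
\[
\sum_j\E|p_{j-1}-\hat p_j|^2\leq4+2N\rho^2.
\]
The same argument, with time reversed, gives the same bound for $\sum_j\E|q_j-\hat q_{j-1}|^2$.

Given $U_j$, the variables $p_{j-1},\hat q_{j-1}$ are functions of $\bY_j$, and $q_j,\hat p_j$ are functions of $\bX_j$. Apply Lemma~\ref{l:cycle}$(b)$ conditionally on $U_j$, and then the Cauchy-Schwarz inequality. This gives $\sum_j|\E[\zeta_jp_{j-1}q_j]|\leq K(4+2N\rho^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:conv}$(a)$}]
Fix $m$ as in Lemma~\ref{l:strong}. Let $n$ be large, $|\theta|\leq n^{1/8}$ and $t=\theta/\sqrt n$. Apply Lemma~\ref{l:compare} with
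\[
A_j=e^{it\zeta_j},\qquad B_j=e^{-t^2\zeta_j^2/2},\qquad h=it,\qquad\rho=K|t|,\qquad\epsilon=C|t|^3.
\]
By~\eqref{eq:split},
\[
\big|\E e^{i\theta(S_n-\phi_n)/\sqrt n}-\E e^{i\theta\Gamma_n/\sqrt n-\theta^2T_n/2}\big|\leq\frac{C(|\theta|+|\theta|^3)}{\sqrt n}.
\]
Replacing $T_n$ by $\max\{T_n,v\}$ changes the second expectation by at most $\theta^2v\,\PP(T_n<v)$. It then becomes the characteristic function of $\Lambda_n+\sqrt vG$, where
\[
\Lambda_n=\Gamma_n/\sqrt n+\sqrt{(T_n-v)^+}\,G',
\]
and $G,G'$ are standard normal, independent of each other and of the source. The density of $\Lambda_n+\sqrt vG$ is at most $(2\pi v)^{-1/2}$. So Esseen's smoothing inequality \cite[Section~XVI.3]{Feller} bounds the distance between the two distribution functions by
\[
C\int_0^{n^{1/8}}\Big(\frac{1+\theta^2}{\sqrt n}+\theta\,\PP(T_n<v)\Big)d\theta+Cn^{-1/8}=O(n^{-1/8}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:conv}$(b)$}]
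Take $v<v'<V(R)$, and fix $m$ as in Lemma~\ref{l:strong} for $v'$. Let $F_n=(S_n-\phi_n)/s_n$, and suppose the claim fails. Then, along a subsequence, the law of $(F_n,T_n)$ converges vaguely to a measure $\mu$ that charges the compact set $[-\sqrt v,0]\times[v',K^2]$. Pick a point $(x_0,\tau_0)$ of this set in the support of $\mu$. Since $\tau_0>v$, we can choose $\lambda$ with $\sqrt v/\tau_0<\lambda<1/\sqrt{\tau_0}$. For small $\eta>0$, the open set
\[
\mathcal O=\{(x,\tau):x+\lambda\tau>0,\ \lambda^2\tau<1-2\eta\}
\]
contains $(x_0,\tau_0)$, and so $\mu(\mathcal O)>0$.

Let $h=\lambda s_n/n$, so that $h\to0$ and $nh^2=2\lambda^2\ln(1/\epsilon_n)\to\infty$. By~\eqref{eq:two}, for large $n$ the product $L_n=\prod_j(1+h\zeta_j)$ is the density of a probability measure $\PP_h$. We show that this tilt shifts $F_n$ by $\lambda T_n$.

For fixed real $\theta,\theta'$, put $t=\theta/s_n$ and
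\[
B_j=e^{i(t\zeta_j+\theta'\zeta_j^2/n)},\qquad A_j=(1+h\zeta_j)e^{-ith\zeta_j^2}B_j.
\]
By~\eqref{eq:two}, these are $\rho$-weights with $\rho=O(n^{-1/2})$. Since $th=\theta\lambda/n$ and $t^2=O(1/n)$,
\[
A_j-B_j=\big(1+it\zeta_j+O(1/n)\big)\big(h\zeta_j-ith\zeta_j^2+O(h/n)\big)=h\zeta_j+O(h/n).
\]
Lemma~\ref{l:compare} therefore gives
\[
\E_he^{i\theta(F_n-\lambda T_n)+i\theta'T_n}-\E e^{i\theta F_n+i\theta'T_n}=O(h)\to0.
\]
By Fourier inversion and dominated convergence, the corresponding difference of expectations tends to zero for every smooth compactly supported function. So the law of $(F_n-\lambda T_n,T_n)$ under $\PP_h$ also converges vaguely to $\mu$. Since $\mathcal O$ is open, along the subsequence we have
\begin{equation}\label{eq:pos}
\liminf\PP_h(F_n>0,\ \lambda^2T_n<1-2\eta)>0.
\end{equation}

Under $\PP_h$, the variables $\zeta_j/(1+h\zeta_j)$ are bounded martingale differences. Using the expansion $\ln(1+x)=x/(1+x)+x^2/2+O(|x|^3)$, we get
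\[
\ln L_n=h\sum_j\frac{\zeta_j}{1+h\zeta_j}+\frac{nh^2}2T_n+O(nh^3)=\big(\lambda^2T_n+o(1)\big)\ln(1/\epsilon_n),
\]
in $\PP_h$-probability. The probability in~\eqref{eq:pos} is therefore at most
\[
o(1)+\PP_h\big(F_n>0,\ L_n\leq\epsilon_n^{-(1-\eta)}\big)\leq o(1)+\epsilon_n^{-(1-\eta)}\PP(F_n>0)=o(1),
\]
a contradiction.
\end{proof}

\section{Construction of the Helper}
\label{a:helper}

We use the strong functional representation lemma of Li and El~Gamal~\cite{LE}. It states that, for finite-valued $(Y,U)$, one can write $U=u_\omega(Y)$ with $\omega$ finite-valued and independent of $Y$, in such a way that
\[
H(U|\omega)\leq I(U;Y)+\log(I(U;Y)+1)+4.
\]

\begin{proof}[\textbf{Proof of Theorem~\ref{t:ach}}]
It is enough to prove the theorem with $5\eta$ in place of $\eta$. For arbitrarily large $m$ there are $U-Y_1^m-X_1^m$ and $a,b$, such that $I(U;Y_1^m|X_1^m)\leq m(R+\eta)$ and the mean-square residual in~\eqref{eq:Vm} is at most $m(V(R)+\eta)$. Represent $U$ as $u_\omega(Y_1^m)$, with $\omega$ independent of $Z_1^m$. Then
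\[
H(U|X_1^m,\omega)=H(U|\omega)-I(U,\omega;X_1^m)\leq I(U;Y_1^m)-I(U;X_1^m)+O(\log m),
\]
and the right side is $I(U;Y_1^m|X_1^m)+O(\log m)$. For large $m$ we can therefore choose a deterministic periodic sequence $\omega_1,\omega_2,\ldots$, of period $r$, whose frequencies approximate the law of $\omega$ so well that the following holds. Averaged over a period, $H(u_{\omega_j}(Y_1^m)|X_1^m)$ is at most $m(R+2\eta)$, and the mean-square residual with $U=u_{\omega_j}(Y_1^m)$ is at most $m(V(R)+2\eta)$.

Cut $Z_1^n$ into blocks $\bZ_j$ of length $m$, each followed by a gap of length $d=\lceil\sqrt m\rceil$. Use only complete periods, of length $k=r(m+d)$. Put $U_j=u_{\omega_j}(\bY_j)$, and
\[
\zeta_j=S(\bZ_j)-a(\bX_j,U_j)-b(\bY_j,U_j),\qquad D_n=\sum_j(\zeta_j-\E\zeta_j).
\]
Let $Y^\partial$ consist of the side information symbols in the gaps, at the two ends of every block, and after the last complete period. By the Markov property, $\log P(Z_1^n)-\sum_j\log P(\bZ_j)$ is a function of $(X_1^n,Y^\partial)$. Hence
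\[
S_n=D_n+\alpha_n\big(X_1^n,Y^\partial,\{U_j\}\big)+\beta_n(Y_1^n),
\]
for functions $\alpha_n,\beta_n$ bounded by $Cn$.

The helper sends $Y^\partial$, the integer $\lfloor\beta_n\rfloor$, and a bin index of $\{U_j\}$ of length $\lceil n(R+4\eta)\rceil$. For large $m$, the total rate is at most $R+5\eta$.

The consecutive $k$-blocks of the source form a finite irreducible aperiodic Markov chain. The sum $-\sum_j\log P(U_j|\bX_j)$ is an additive functional of this chain, with mean at most $n(R+2\eta)$. It is therefore at most $n(R+3\eta)$, except with exponentially small probability. For each $X_1^n$, at most $2^{n(R+3\eta)}$ sequences $\{u_j\}$ satisfy that bound. By random binning, the bins can be chosen so that the encoder recovers $\{U_j\}$, except with exponentially small probability. Let $\widehat S_n=\alpha_n+\lfloor\beta_n\rfloor$, evaluated at the decoded sequence. This gives~$(i)$.

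The variable $D_n$ is a centred additive functional of the same chain. So $w=\lim_n\Var(D_n)/n$ exists, and $(ii)$ and~$(iii)$ are the classical CLT and LIL for finite chains~\cite{Chung}; if $w=0$, then $D_n$ is bounded. There are constants $c_1$ and $\varrho<1$, depending only on the source, such that the $l$-step transition probabilities of $\{Z_i\}$ are within a factor $1\pm c_1\varrho^l$ of the stationary ones. The correlation between $\zeta_j$ and $\zeta_{j+l}$ is thus at most $c_1\varrho^{ld}$ in modulus. For large $m$,
\[
w\leq\Big(1+2c_1\sum_{l\geq1}\varrho^{ld}\Big)(V(R)+2\eta)\leq V(R)+5\eta.
\]

Finally, let $w<w''<w'$. The Perron eigenvalue and eigenvector of the exponentially tilted transition matrix of the $k$-block chain are analytic in the tilt. This gives $\E e^{tD_n}\leq Ce^{nw''t^2/2}$ for all $n$ and all small enough $|t|$. Chernoff's bound with $t=\sqrt{w'}s_n/(nw'')$, which tends to zero, yields
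\[
\PP(D_n>\sqrt{w'}s_n)\leq C\epsilon_n^{w'/w''}=o(\epsilon_n).
\]
This is~$(iv)$.
\end{proof}

\end{document}
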